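# Probabilities of Causation with Narrow Bounds: What Can Be Counted Can Be Detected

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when bounds on probabilities of causation can be informative. Li and Pearl bounded these probabilities for nonbinary treatment and effect, and tight closed forms are now known for conjunctions. We prove a law for every counterfactual event, with any finite number of treatments, outcomes, and treatment stages. If the data confine the probability of an event to an interval of width $w$, then one experiment on one individual decides whether the event holds for that individual, with error probability at most $w$ in every compatible model. When the distribution of every experiment is known, the width of the tight bounds *equals* the least possible sum of worst-case false-positive and false-negative probabilities. Up to absolute constants, the law extends to the distribution of any counterfactual variable. For the data used by Li and Pearl, we show that narrow bounds arise in just three ways. We also characterize the causal diagrams under which the law holds.

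## Introduction

Unit selection (Li and Pearl 2019) and personalized medicine (Mueller and Pearl 2022) both ask how many individuals would respond to several treatments in a given pattern. The pattern involves outcomes that cannot be seen together. Bounds are attractive because they seem to avoid this obstacle: by adding and subtracting frequencies measured on different people, one hopes to count the members of a class without being able to recognize them.

The vaccine study of Li and Pearl (2022) is an example. The data show that between $50.2\%$ and $56.1\%$ of people would have mild symptoms if vaccinated and severe disease if not. Why is this interval so narrow? Could a study with more treatments, covariates, or stages count a class precisely even though no experiment can recognize its members? With an assumption that links different treatments, this is possible. Under monotonicity, the fraction who benefit from a binary treatment equals the average effect. Yet if the three permitted response types are equally frequent, every single experiment misclassifies at least a third of the population. We ask whether data alone can produce such a situation.

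Pearl (1999) introduced the binary probabilities of causation, and Tian and Pearl (2000) found their tight bounds. Li and Pearl (2022) gave recursive bounds for nonbinary conjunctions and studied their width by simulation. Shu, Wang, and Li (2025) improved these to closed forms, which Shu and Li (2026) proved tight. Li et al. (2023) gave sufficient conditions for narrow bounds on particular quantities.

The closest work to ours is that of Dawid and Senn (2023). For binary treatment and effect, they showed that the probability of benefit is identified only when one potential outcome is deterministic in each stratum; see also Kallus (2022). Zhang and Richardson (2025) studied prediction intervals alongside sharp bounds for the individual effect of a binary treatment. A second line of work studies identification by a formula valid across all models of a diagram (Shpitser and Pearl 2007) and relates it to physical realizability (Raghavan and Bareinboim 2025, 2026). The causal hierarchy theorem says that experiments generically leave some counterfactual undetermined (Bareinboim et al. 2022).

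These results concern special queries or exact identification. We treat an arbitrary query, the data actually at hand, and any width. We prove that data alone never permit counting without detecting, even approximately. None of our constants depends on the number of treatments, outcomes, stages, or hypothetical terms.

## Preliminaries

A study has $d$ stages. At stage $t$, an action is chosen from a set $\mathcal A_t$ and an outcome in a set $\mathcal Y_t$ is recorded. These sets are finite and nonempty.

**Definition 1 (Model).** A *response type* $\omega$ specifies a potential outcome $Y_{a_1\dots a_t}\in\mathcal Y_t$ for every $t\le d$ and every action sequence $(a_1,\dots,a_t)$. A *model* is a distribution $\mu$ on the set $\Omega$ of all response types. An *event* is a subset of $\Omega$, and a *counterfactual variable* is a function on $\Omega$.

Every model comes from a structural causal model with unrestricted confounding, so only the time order is assumed. A *world* is a full action sequence $a=(a_1,\dots,a_d)$. Its *record* is
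$$R_a=(Y_{a_1},Y_{a_1a_2},\dots,Y_{a_1\dots a_d}).$$
A real function on $\Omega$ is *additive* if it has the form $\sum_a h_a(R_a)$.

**Definition 2 (Data and tight bounds).** The *data* are finitely many constraints $\mathbb E_\mu g_i\le b_i$, where each $g_i$ is additive. The set $\mathcal M$ of models satisfying them is assumed nonempty. The tight bounds on an event $E$, and their width, are
$$L(E)=\min_{\mu\in\mathcal M}P_\mu(E),\qquad U(E)=\max_{\mu\in\mathcal M}P_\mu(E),\qquad W(E)=U(E)-L(E).$$
The data are *complete* if they determine the distribution of every record.

This definition allows exact probabilities, interval estimates, and missing arms.

**Definition 3 (Test).** A *deterministic test* takes one individual through the study once. It chooses each action from the outcomes seen so far and ends with a report $T$ computed from the record. A *test* is a lottery over deterministic tests, drawn independently of the individual.

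The setting of Li and Pearl, which we call the *standard setting*, has $d=2$. The first stage has a single action, and its outcome is the treatment $X$ that the individual would choose. The second stage applies one of $x_1,\dots,x_m$ and records $Y_{x_j}$. The observational outcome is $Y=Y_X$, and the data are all the probabilities $P(y_{x_j})$ and $P(x_j,y)$. A test may use the individual's own choice before intervening, as in Bareinboim, Forney, and Pearl (2015). Covariates, mediators, and later treatments enter as further outcomes and stages.

The standard data are complete when $m=2$. Experimental data alone are complete for any $m$ if the first stage is dropped. All proofs are deferred to the appendix.

## Probabilities of Causation with Arbitrary Events

For a test that reports yes or no, we also write $T$ for the event that it says yes. Its worst-case false-positive and false-negative probabilities for an event $E$ are
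$$\alpha(T)=\max_{\mu\in\mathcal M}P_\mu(T\wedge\neg E),\qquad \beta(T)=\max_{\mu\in\mathcal M}P_\mu(E\wedge\neg T).$$

**Theorem 4.** *For any data and any event $E$, there is a test $T$ such that every $\mu\in\mathcal M$ satisfies*
$$L(E)\le P_\mu(E\wedge T)\le P_\mu(E\vee T)\le U(E).\tag{1}$$
*In particular, $T$ errs with probability at most $W(E)$ in every compatible model. If the data are complete, then*
$$W(E)=\min_T\,[\alpha(T)+\beta(T)].\tag{2}$$

Thus, whenever the data prove that a fraction $L(E)$ of the population belongs to a class, one experiment finds that many members, and it flags at most a fraction $U(E)$ of the population. Conversely, suppose that in just one compatible model every test errs with probability at least $\delta$. Then no valid bounds have width below $\delta$.

Conditional probabilities, such as the probability of necessity, are also covered. If the data determine $P(F)>0$, apply the theorem to $E\wedge F$. Conditionally on $F$, the resulting test errs with probability at most the width of the tight bounds on $P(E\mid F)$.

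## Probabilities of Causation with Counterfactual Variables

One often wants a whole distribution, such as that of the best treatment or the individual treatment effect. For a counterfactual variable $Z$, put
$$\Delta(Z)=\max_S W(Z\in S),$$
where $S$ ranges over sets of values. This is the largest total variation distance between two compatible distributions of $Z$.

Theorem 4 may use a different experiment for each $S$. The next theorem gives a single deterministic experiment that recovers $Z$ itself.

**Theorem 5.** *For any data and any counterfactual variable $Z$, there is a deterministic test $T$ with*
$$\max_{\mu\in\mathcal M}P_\mu(T\ne Z)\le 4\Delta(Z).$$
*If $Z=1_E$, the right side can be replaced by $2W(E)$. Conversely, if the data are complete, every test has worst-case error at least $\Delta(Z)/2$.*

For a numerical effect, it is more usual to bound the distribution function. The rate is then different.

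**Theorem 6.** *Let $Z$ take values in $[0,1]$, and let $A=\int_0^1W(Z\le t)\,dt$ be the area between the tight bounds on its distribution function. There is a deterministic test $T$ with*
$$\max_{\mu\in\mathcal M}\mathbb E_\mu|T-Z|\le2\sqrt A.$$
*For every $A\in(0,1/4]$, there is an example with complete data in which every test has worst-case mean absolute error at least $\sqrt A/4$.*

## Probabilities of Causation with Experimental and Observational Data

For $m\ge3$, the standard data are generally incomplete, and a good test need not give narrow bounds. For example, the event $(y_{x_2},x_1)$ can be tested without error, but its probability is generally unidentified. An equivalence is restored by restricting the tests. A *simple readout* is a report of one of the following three kinds, where the functions $\psi$ are arbitrary.

1. **Observe.** Report $\psi(X,Y)$.
2. **Force.** For a fixed $j$, report $\psi(1[X=x_j],Y_{x_j})$.
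3. **Switch.** For fixed $j\ne l$, report $\psi_l(Y_{x_l})$ if $X=x_j$ and $\psi_j(Y_{x_j})$ if $X=x_l$. For any other $X$, report a blank, which counts as an error.

Let $e(Z)$ be the minimum of $\max_{\mu\in\mathcal M}P_\mu(T\ne Z)$ over simple readouts $T$.

**Theorem 7.** *In the standard setting, every event $E$ and every counterfactual variable $Z$ satisfy*
$$\tfrac13W(E)\le e(1_E)\le3W(E),\qquad \tfrac13\Delta(Z)\le e(Z)\le6\Delta(Z).$$

So a query has narrow bounds if and only if the data certify that it nearly coincides with a simple readout. This holds however many hypothetical terms the query contains.

## Probabilities of Causation with Causal Diagrams

A causal diagram can impose restrictions across worlds. Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges, on variables with finite domains. A response type now lists each variable's response function, which has one *entry* for each assignment to the variable's parents.

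A model is *allowed* by $\mathcal G$ if the response functions of two disjoint sets of variables are independent whenever no bidirected edge joins the sets. A world assigns a value to every variable, and its record lists the corresponding entry of each response function. In this section, the data are the distributions of all records, and bounds are taken over the allowed models that match them. We assume that at least one such model exists.

Call $\mathcal G$ *temporal* if

- **(a)** its parent sets are totally ordered by inclusion, and
- **(b)** every variable that has a parent is joined by a bidirected edge to every other variable.

Condition (a) says that the arrows form an interval order (Fishburn 1970). That is, each variable can be given a time interval so that an arrow is present exactly when its tail ends before its head begins.

**Theorem 8.** *If $\mathcal G$ is temporal, its variables can be arranged into stages, and Theorems 4–6 hold under $\mathcal G$.*

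*If $\mathcal G$ is not temporal, then for every $m\ge2$ there are data on $m$-valued variables and an event $E$ with $L(E)=U(E)=1/2$ that have the following property. In some allowed compatible model, every adaptive randomized procedure that reads at most $k$ entries of each response function misclassifies $E$ with probability at least $1/2-k/m$.*

One experiment reads at most one entry of each response function. Hence, under any other diagram, a class can be counted exactly even though $o(m)$ experiments on the same individual do asymptotically no better than guessing.

## Examples

### Effectiveness of Vaccine

In the vaccine study, $x_1$ is vaccination, $x_2$ is no vaccination, $y_3$ is mild symptoms, and $y_4$ is severe disease. The event is $E=\{Y_{x_1}=y_3,\ Y_{x_2}=y_4\}$. In units of $1/1200$, the data include
$$P(x_1)=717,\quad P(x_1,y_3)=632,\quad P(x_2,y_4)=41,\quad P(Y_{x_2}=y_4)=728.$$

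Let $T$ say yes to those who choose the vaccine and then have mild symptoms. A false positive has $X=x_1$ and $Y_{x_2}\ne y_4$, and this group has size $717-(728-41)=30$. A false negative has $X=x_2$ and $Y=y_4$, and this group has size $41$. Therefore
$$\frac{632-30}{1200}\le P(E)\le\frac{632+41}{1200}.$$
This is the published interval $[0.502,0.561]$. It is narrow because $E$ nearly coincides with one cell of the observational table.

### Response to Most Treatments

Each of three drugs cures half of the patients in a trial. Let $E$ be the event that at least two of the drugs would cure a patient. The tight bounds are $[1/4,3/4]$.

The test that gives a uniformly random drug and reports whether it cured the patient has $\alpha=\beta=1/4$, so it attains (2). Every deterministic test has worst-case error at least $3/4$. Thus the lottery in Theorem 4 is necessary, and the constant $2$ for events in Theorem 5 cannot be lowered below $3/2$.

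## Discussion

First, the theorems bear on the disagreement between Mueller and Pearl (2022) and Dawid and Senn (2023). Narrow bounds obtained from data alone always have an operational meaning for individuals. They have it because the event is then nearly observable in one world. The test involves treating the individual, so it need not predict the event before treatment.

Second, single-world assumptions, such as the independences of Richardson and Robins (2013), cannot separate counting from detecting. These assumptions restrict only the distributions of records. If $\mu$ satisfies them and matches the data, then so does every model with the same record distributions. Theorem 4, applied to those distributions, gives a test whose error under $\mu$ is at most the width under the assumptions. In this case the test may depend on the record distributions of $\mu$.

Third, the proof of Theorem 4 builds the test explicitly from the dual of Balke's (1995) linear program. We do not claim that this program can be solved efficiently for every event. Equation (2) is exact and the exponent in Theorem 6 is optimal, but we have not determined the best constants in Theorems 5–7.

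## Conclusion

The width of the tight bounds on a probability of causation controls how well one experiment can classify one individual. With complete data, the two are related by an exact identity. We extended this relation to counterfactual distributions, described all sources of narrow bounds in the nonbinary setting of Li and Pearl, and found exactly which diagrams preserve the relation.

## References

Balke, A. 1995. *Probabilistic Counterfactuals: Semantics, Computation, and Applications.* PhD thesis, UCLA.

Bareinboim, E.; Correa, J.; Ibeling, D.; and Icard, T. 2022. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl.*

Bareinboim, E.; Forney, A.; and Pearl, J. 2015. Bandits with unobserved confounders: A causal approach. *NeurIPS.*

Dawid, A. P.; and Senn, S. 2023. Personalised decision-making without counterfactuals. arXiv:2301.11976.

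Fishburn, P. 1970. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology* 7.

Friedgut, E.; Kalai, G.; and Naor, A. 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29.

Kallus, N. 2022. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS.*

Li, A.; Mueller, S.; Shu, X.; and Pearl, J. 2023. Epsilon-identifiability of causal quantities. arXiv:2301.12022.

Li, A.; and Pearl, J. 2019. Unit selection based on counterfactual logic. *IJCAI.*

Li, A.; and Pearl, J. 2022. Probabilities of causation with nonbinary treatment and effect. arXiv:2208.09568.

Mueller, S.; and Pearl, J. 2022. Personalized decision making: A conceptual introduction. Technical Report R-513, UCLA.

Pearl, J. 1999. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121.

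Raghavan, A.; and Bareinboim, E. 2025. Counterfactual realizability. *ICLR.*

Raghavan, A.; and Bareinboim, E. 2026. Causal identification from counterfactual data: Completeness and bounding results. Preprint.

Richardson, T.; and Robins, J. 2013. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

Short, A.; and Barrett, J. 2010. Strong nonlocality: A trade-off between states and measurements. *New Journal of Physics* 12.

Shpitser, I.; and Pearl, J. 2007. What counterfactuals can be tested. *UAI.*

Shu, X.; and Li, A. 2026. Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

Shu, X.; Wang, S.; and Li, A. 2025. Identification of probabilities of causation: From recursive to closed-form bounds. arXiv:2505.15274.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

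von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

Zhang, Z.; and Richardson, T. 2025. Individual treatment effect: Prediction intervals and sharp bounds. arXiv:2506.07469.

## Appendix

### Proof of Theorems

The only outside result used is linear programming duality. Lemma 10 is related to the sequence-form description of strategies (von Stengel 1996) and to the decomposition of measurements in Short and Barrett (2010). Lemma 12 is in the spirit of the theorem of Friedgut, Kalai, and Naor (2002) that a nearly additive Boolean function nearly depends on one coordinate. Their theorem assumes independent coordinates, whereas we need a statement that holds under every compatible coupling.

Let $H$ be the linear span of the constant $1$ and the data functions $g_i$. Every member of $H$ is additive.

**Lemma 9.** *For every event $E$, there are $h,h'\in H$ with $h\ge1_E$ and $h'\ge1-1_E$ such that*
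$$\mathbb E_\mu h\le U(E),\qquad \mathbb E_\mu h'\le1-L(E)\qquad\text{for all }\mu\in\mathcal M.$$

*Proof.* The linear program defining $U(E)$ is feasible and bounded. By duality, there are $c\in\mathbb R$ and $\lambda_i\ge0$ with $c+\sum_i\lambda_ig_i\ge1_E$ and $c+\sum_i\lambda_ib_i=U(E)$. Take $h=c+\sum_i\lambda_ig_i$. The same argument for the complement of $E$ gives $h'$. ∎

We will use induction on $d$. When $d=0$, the set $\Omega$ is a point, additive functions are constants, and a test simply reports.

When $d\ge1$, split a type into *blocks* $\omega_j$, one for each first action $j\in\mathcal A_1$. A block has the form $(y,\omega')$, where $y\in\mathcal Y_1$ and $\omega'$ lies in the type space $\Omega'$ of stages $2,\dots,d$. The set $\Omega$ is the full product of the block spaces. Grouping worlds by their first action writes every additive function as $h(\omega)=\sum_jh_j(\omega_j)$, with each $h_j(y,\cdot)$ additive on $\Omega'$.

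**Lemma 10.** *If $h,h'$ are nonnegative additive functions with $h+h'\ge1$, then some test satisfies*
$$P(T\mid\omega)\le h(\omega),\qquad P(\neg T\mid\omega)\le h'(\omega)\qquad\text{for all }\omega.$$

*Proof.* If $d=0$, say yes with probability $h/(h+h')$.

Let $d\ge1$. Since blocks vary independently, $\sum_j\min h_j=\min h\ge0$. By moving constants between blocks, we may therefore assume that every $h_j\ge0$. Likewise, assume that every $h'_j\ge0$. Put
$$\gamma_j=\min_{\omega_j}\,[h_j(\omega_j)+h'_j(\omega_j)],\qquad \gamma=\sum_j\gamma_j=\min(h+h')\ge1.$$

Choose the first action $j$ with probability $\gamma_j/\gamma$, and observe $y$. The functions $h_j(y,\cdot)/\gamma_j$ and $h'_j(y,\cdot)/\gamma_j$ satisfy the hypothesis on $\Omega'$. Continue with the test that induction provides for them. Then
$$P(T\mid\omega)\le\sum_{j:\gamma_j>0}\frac{\gamma_j}{\gamma}\cdot\frac{h_j(\omega_j)}{\gamma_j}\le h(\omega),$$
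and the same calculation applies to $h'$. All random choices can be drawn in advance, so this procedure is a lottery over deterministic tests. ∎

**Proof of Theorem 4.** Apply Lemma 10 to the functions of Lemma 9. For every $\omega$,
$$P(E\vee T\mid\omega)=\max\{1_E(\omega),P(T\mid\omega)\}\le h(\omega).$$
Similarly, $P(\neg E\vee\neg T\mid\omega)\le h'(\omega)$. Averaging over $\mu$ gives (1). The error probability is $P_\mu(E\vee T)-P_\mu(E\wedge T)\le W(E)$.

Now let the data be complete. For a deterministic test, the event that it follows world $a$ and makes a given report depends only on $R_a$. Hence the report of any test has the same distribution in all compatible models. Write $\tau=P_\mu(T)$.

Every test satisfies $\tau-\alpha(T)\le P_\mu(E)\le\tau+\beta(T)$, so $W(E)\le\alpha(T)+\beta(T)$. For the test in (1),
$$P_\mu(T\wedge\neg E)=\tau-P_\mu(E\wedge T)\le\tau-L(E),$$
$$P_\mu(E\wedge\neg T)=P_\mu(E\vee T)-\tau\le U(E)-\tau.$$
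Thus $\alpha(T)+\beta(T)\le W(E)$ for this test, which proves (2). ∎

Call two equally long lists of types *indistinguishable* if every function in $H$ has the same sum on both. A nonnegative $s\in H$ is a *gauge* for $Z$ if it has the following property: whenever $s$ sums to less than $1$ on a list, every indistinguishable list has the same multiset of $Z$-values.

**Lemma 11.** *Every indicator $1_E$ has a gauge $s_E$ with $\mathbb E_\mu s_E\le W(E)$ for all $\mu\in\mathcal M$. Every variable $Z$ has a gauge $s$ with $\mathbb E_\mu s\le2\Delta(Z)$ for all $\mu\in\mathcal M$.*

*Proof.* Put $s_E=h+h'-1$, with $h,h'$ from Lemma 9. Then $\mathbb E_\mu s_E\le W(E)$ and
$$1_E\le h\le1_E+s_E.$$
Take two indistinguishable lists that contain $N$ and $N'$ members of $E$. The sums $\sum h$ and $\sum s_E$ are the same on both, so $N'\le\sum h\le N+\sum s_E$. By symmetry,
$$|N-N'|\le\sum s_E.\tag{3}$$
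Since $N-N'$ is an integer, $s_E$ is a gauge.

For general $Z$, let $s$ be twice the average of $s_{\{Z\in S\}}$ over all subsets $S$ of the range of $Z$. Then $\mathbb E_\mu s\le2\Delta(Z)$. Suppose that a value $z$ occurs with different multiplicities in two indistinguishable lists. For each $S$ not containing $z$, the two lists have different counts for at least one of $S$ and $S\cup\{z\}$. By (3), $\sum s_{\{Z\in S\}}\ge1$ for at least half of all subsets. Hence $\sum s\ge1$. ∎

**Lemma 12.** *Let $s$ be additive, and put $G=\{s<1/2\}$. Suppose that $Z$ has the following property.*

> $(*)$ *If a pair of types from $G$ and another pair of types have the same multiset of records in every world, then they have the same multiset of $Z$-values.*

*Then some deterministic test reports $Z(\omega)$ for every $\omega\in G$.*

*Proof.* The cases $d=0$ and $G=\emptyset$ are trivial. Otherwise, write $s=\sum_js_j(\omega_j)$ and choose a minimizer $o_j$ of each $s_j$. To *reset* block $j$ is to replace it by $o_j$. A reset does not increase $s$, so it maps $G$ into $G$.

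If no reset changes $Z$ at any point of $G$, then resetting the blocks one at a time shows that $Z$ is constant on $G$. A constant report then suffices.

Otherwise, there are $u\in G$ and a block $j$ such that $Z(u)\ne Z(u^-)$, where the superscript denotes resetting block $j$. Put $z=Z(u^-)$, and take any $\omega\in G$. Exchanging a block between two types preserves their multiset of records in every world, so $(*)$ applies to the next two exchanges.

First, exchange block $j$ between $u$ and $\omega^-$. One of the resulting types is $u^-$, so $z\in\{Z(u),Z(\omega^-)\}$. Since $Z(u)\ne z$,
$$Z(\omega^-)=z.\tag{4}$$

Second, exchange block $j$ between $\omega$ and $u^-$. The results are $\omega^-$ and the type $u[\omega_j]$ obtained by putting block $j$ of $\omega$ into $u$. By (4), we can cancel one copy of $z$ from the two multisets, which leaves
$$Z(\omega)=Z(u[\omega_j]).\tag{5}$$
Thus, on $G$, the variable $Z$ depends only on block $j$.

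For each $y\in\mathcal Y_1$, restrict $s$ and $Z$ to the types whose block $j$ is $(y,\omega')$ and whose other blocks are reset. As functions of $\omega'$, these restrictions inherit additivity of $s$ and property $(*)$. Let $T_y$ be the test that induction provides for them.

Our test takes action $j$, observes $y$, and runs $T_y$. If $\omega\in G$, resetting all its blocks other than $j$ keeps it in $G$ and, by (5), leaves $Z$ unchanged. The report is therefore $Z(\omega)$. ∎

**Proof of Theorem 5.** Pairs with the same multiset of records in every world are indistinguishable. Hence $(*)$ holds whenever $s$ is a gauge for $Z$. Lemma 12 and Markov's inequality give a deterministic test with
$$P_\mu(T\ne Z)\le P_\mu(s\ge1/2)\le2\,\mathbb E_\mu s.\tag{6}$$
Both upper bounds now follow from Lemma 11.

With complete data, $P_\mu(T\in S)$ does not depend on $\mu\in\mathcal M$. It differs from $P_\mu(Z\in S)$ by at most the worst-case error of $T$. So $\Delta(Z)$ is at most twice that error. ∎

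**Proof of Theorem 6.** Fix $\eta>0$. The width $W(Z\le t)$ vanishes for $t\notin[0,1)$. Hence the average over $\theta\in[0,\eta)$ of
$$\sum_{k\in\mathbb Z}W(Z\le\theta+k\eta)$$
is $A/\eta$. Choose $\theta$ for which this sum is at most $A/\eta$. Let $Z'$ be the midpoint of the interval $(\theta+k\eta,\theta+(k+1)\eta]$ that contains $Z$.

Let $s$ be the sum of the gauges $s_{\{Z\le t\}}$ over the grid points $t\in[0,1)$. The threshold counts of a list determine its multiset of $Z'$-values, so $s$ is a gauge for $Z'$. By (6), some deterministic test reports $Z'$ except with probability at most $2A/\eta$. After clipping its report to $[0,1]$, we have
$$\mathbb E_\mu|T-Z|\le\eta/2+2A/\eta.$$
If $A>0$, take $\eta=2\sqrt A$. If $A=0$, take $\eta$ smaller than every gap between values of $Z$. Then $Z'$ determines $Z$, and the test can report $Z$ itself.

For the lower bound, take one stage with two treatments and binary potential outcomes $Y_1,Y_2$. Let $P(Y_1=0)=\rho\le1/2$ and $P(Y_2=1)=1/2$, and put
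$$Z=Y_1(1-\rho+\rho Y_2).$$
For $t\in[0,1-\rho)$, the event $Z\le t$ is $Y_1=0$, which has width $0$. For $t\in[1-\rho,1)$, it is $Y_1Y_2=0$, which has width $\rho$. Hence $A=\rho^2$.

Now let $Y_1$ and $Y_2$ be independent. A test that reads $Y_1$ has mean absolute error at least $\rho(1-\rho)/2$. A test that reads $Y_2$ has mean absolute error at least $\rho(1-\rho)$. Both quantities are at least $\rho/4$, so the same bound holds for every lottery. ∎

**Proof of Theorem 7.** We begin with the upper bounds. Let $s$ be the gauge from Lemma 11. In the standard setting, it has the form
$$s=f(X,Y)+\sum_jf_j(Y_{x_j}).$$
Put $G=\{s<1/3\}$. Since $P_\mu(G^c)\le3\,\mathbb E_\mu s$, it suffices to find a simple readout that equals $Z$ on $G$.

Call coordinate $j$ *free* in a type if $X\ne x_j$. Resetting a free coordinate to a fixed minimizer of $f_j$ maps $G$ into $G$. Exchanging coordinate $j$ between two types in which it is free preserves all observational and experimental counts. Hence any sequence of such exchanges, applied to a list of at most three members of $G$, preserves the multiset of $Z$-values.

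Call $j$ *active* if it is free in some $u_j\in G$ and resetting it changes $Z(u_j)$. Let $z_j$ be the value after this reset. The two exchanges that gave (4) and (5) are valid for every $\omega\in G$ in which $j$ is free. For active $j$, they give two facts on $G\cap\{X\ne x_j\}$:

- after coordinate $j$ is reset, $Z$ equals $z_j$;
- $Z=\psi_j(Y_{x_j})$ for some function $\psi_j$.

If no coordinate is active, all free coordinates can be reset without changing $Z$. So $Z$ is a function of $(X,Y)$ on $G$, which is the first kind of readout.

If only $j$ is active, then $Z=\psi_j(Y_{x_j})$ on $G\cap\{X\ne x_j\}$. On $G\cap\{X=x_j\}$, every free coordinate is inactive, so $Z$ is again a function of $Y_{x_j}$. This is the second kind.

Finally, suppose that two coordinates $j\ne l$ are active. We claim that $X\in\{x_j,x_l\}$ throughout $G$. Otherwise, take a member of $G$ in which both are free, and reset both to obtain $w\in G$. By the first fact, $Z(w)=z_j=z_l$. This value occurs exactly once among the $Z$-values of the list $(u_j,u_l,w)$.

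Exchange coordinate $j$ between the first and third types, and then coordinate $l$ between the second and third. This resets coordinate $j$ of $u_j$ and coordinate $l$ of $u_l$. The value $z_j=z_l$ now occurs at least twice, a contradiction. The claim and the second fact give a readout of the third kind.

For the lower bounds, fix a set $S$ and a readout with worst-case error $e$. The data determine
$$P(X\ne x_j,\,Y_{x_j}=y)=P(y_{x_j})-P(x_j,y).$$
Hence they determine the distribution of any readout of the first two kinds, and in those cases $W(Z\in S)\le2e$. For the third kind, put
$$q=1[X\ne x_j,\ \psi_j(Y_{x_j})\in S]+1[X\ne x_l,\ \psi_l(Y_{x_l})\in S].$$
The data determine $\mathbb E_\mu q$. The difference $q-1[Z\in S]$ vanishes where the readout is correct and lies in $[-1,2]$ elsewhere. Therefore $W(Z\in S)\le3e$. ∎

**Proof of Theorem 8.** Suppose that $\mathcal G$ is temporal. Number its variables so that $\mathrm{pa}_1\subseteq\dots\subseteq\mathrm{pa}_d$, and put $\mathrm{pa}_0=\emptyset$. If $V_i\in\mathrm{pa}_t$, then $V_i\notin\mathrm{pa}_i$ forces $i<t$, so parents precede their children.

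At stage $t$, let the action assign values to $\mathrm{pa}_t\setminus\mathrm{pa}_{t-1}$, and let the outcome be the response of $V_t$. Action sequences of length $t$ correspond exactly to assignments to $\mathrm{pa}_t$. Thus the types and records are those of the Preliminaries.

By (b), two nonempty disjoint sets with no bidirected edge between them contain only parentless variables. The joint distribution of these variables is part of the data. Since one compatible model is allowed, all are. Theorems 4–6 therefore apply.

For the other direction, give every variable the domain $\{0,\dots,m-1\}$. In the models below, all response functions except those of two variables $V$ and $V'$ are identically zero.

*Case 1: (b) fails.* Choose $V$ with a parent $X$, and choose $V'\ne V$ with no bidirected edge to $V$. Let $V_x$ be the entry of $V$ at $X=x$ with all other parents zero. Let $V'_0$ be the entry of $V'$ with all parents zero.

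In our model, $V$ responds only to $X$, and the $V_x$ are independent fair bits. The response of $V'$ is a further independent fair bit, whatever the values of its parents. This model is allowed. Let $E$ be the event that $V'_0+\sum_xV_x$ is odd.

In every allowed compatible model, $V'_0$ is a fair bit independent of the vector $(V_x)_x$. Hence $P(E)=1/2$. In our model, a procedure with $k<m$ leaves some bit $V_x$ unread and errs with probability $1/2$. For $k\ge m$, the asserted bound is trivial.

*Case 2: (b) holds and (a) fails.* Choose $V,V'$ and parents
$$X\in\mathrm{pa}(V)\setminus\mathrm{pa}(V'),\qquad X'\in\mathrm{pa}(V')\setminus\mathrm{pa}(V).$$
Let $J$ be a blank with probability $1/2$, and otherwise be uniform on $\{0,\dots,m-1\}$. Let the responses be $V=1[X=J]$ and $V'=1[X'=J]$. This model is allowed, because (b) gives a bidirected edge between $V$ and $V'$.

Write $V_x$ and $V'_{x'}$ for the entries at $X=x$ and at $X'=x'$, with all other parents zero. Every pair $(V_x,V'_{x'})$ lies in a common world. The data therefore force, almost surely, $V_x=V'_x$ for all $x$ and $V_xV'_{x'}=0$ for all $x\ne x'$. So in every compatible model the events $\{V_x=1\}$ are almost surely disjoint. Each has probability $1/(2m)$, and their union $E$ has probability $1/2$.

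Fix the random choices of a procedure, and run it on the all-zero type. The entries of $V$ and $V'$ that it reads involve at most $2k$ values of $X$ and $X'$ in total. Whenever $J$ is not among these values, the procedure sees only zeros and makes the same report. If that report is yes, it errs when $J$ is blank, which has probability $1/2$. If the report is no, it errs with probability at least $(m-2k)/(2m)$. Averaging over the random choices completes the proof. ∎

### Calculation in the Examples

In the three-drug example, let $N=Y_1+Y_2+Y_3$, so that $\mathbb EN=3/2$. The inequalities $(N-1)/2\le1_E\le N/2$ give the bounds $[1/4,3/4]$. The endpoints are attained by the exchangeable models supported on $N\in\{1,3\}$ and on $N\in\{0,2\}$.

The random-drug test has false-positive probability $P(N=1)/3$ and false-negative probability $P(N=2)/3$. Each has maximum $1/4$, attained in these two models.

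A constant report has worst-case error $3/4$. Reporting $Y_1$ is always wrong in the uniform model on $\{(1,0,0),(0,1,1)\}$. Reporting $1-Y_1$ is always wrong in the uniform model on $\{(0,0,0),(1,1,1)\}$. By symmetry, these cases cover all deterministic tests.
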